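\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}[1]{\ensuremath{\mathbf{(H_{#1})}}}

\begin{document}

\title{Which continuous semimartingales can drive\\ a McKean--Vlasov equation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study McKean--Vlasov equations with bounded Lipschitz coefficients, driven by a continuous nondecreasing process $A$ and a continuous local martingale $M$. Solutions exist, but, unlike those of It\^o equations, they need not be unique. We give a condition on the driver which is necessary and sufficient for all these equations to have a unique solution. It is also necessary and sufficient for their stability with respect to the initial data and the driving processes. The condition involves only the laws of the increments of $A+\langle M\rangle$. When it fails, an explicit autonomous equation with smooth pairwise interaction has two strong solutions. For the $2$-Wasserstein distance we assume that the driver has a moment of order greater than two; for the truncated distance no moment is needed. If $B$ is a Brownian motion, the condition holds for $B_t^2-t$ and fails for $B_t^3-3tB_t$ and for geometric Brownian motion. It also fails for some bounded martingales, and it is not invariant under time reversal.
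\end{abstract}

\section{Introduction}

This paper is about McKean--Vlasov stochastic differential equations (MVSDEs) of the form
\begin{equation}\label{MV}
\left\{
\begin{array}{l}
dX_t=b(t,X_t,\PP_{X_t})\,dA_t+\sigma(t,X_t,\PP_{X_t})\,dM_t\\
X_0=x,
\end{array}
\right.
\end{equation}
where $A$ is a continuous adapted process of bounded variation, $M$ is a continuous local martingale and $\PP_{X_t}$ is the law of $X_t$. If the coefficients are bounded and Lipschitz and do not depend on the law, then every such pair $(A,M)$ gives a well-posed equation. One proves this by stopping when the clock $V=|A|+\langle M\rangle$, the sum of the total variation of $A$ and the bracket of $M$, becomes large. For \eqref{MV} this argument is not available, since stopping changes the law. We ask for which drivers its conclusion remains true.

For $A_t=t$ and Brownian $M$, well-posedness goes back to McKean \cite{McK}; see \cite{Sn,CD}, and \cite{JMW} for square integrable L\'evy drivers. Equation \eqref{MV} was considered by Bahlali, Mezerdi and Mezerdi \cite[Section 7]{BMM}, who state a stability theorem with respect to $(A,M)$ for bounded Lipschitz coefficients. In \cite[Theorem 4.10]{MBKM} stability is studied with pathwise uniqueness as a hypothesis. An additive noise can be an arbitrary continuous process \cite{CDFM,GHM}. For multiplicative noise, the results known to us are sufficient conditions. Kalinin, Meyer-Brandis and Proske \cite[Corollary 3.4]{KMP} allow random coefficients whose modulus of continuity in the state variable is deterministic. The closest result is that of Bailleul, Catellier and Delarue \cite[Theorem 1.1]{BCD}, which follows work of Cass and Lyons \cite{CL}. It covers random rough paths and smoother coefficients, and requires the accumulated local variation of the driver to have tails of order $\exp(-r^{1+\varepsilon})$. In the negative direction, Scheutzow \cite{Sch} showed that locally Lipschitz coefficients do not ensure uniqueness; see \cite{BNP} for recent counterexamples with H\"older coefficients, and \cite{Er,HHL,LL} for positive results beyond the global Lipschitz condition. In those counterexamples the coefficients are responsible for the loss of uniqueness. Here they will be bounded together with all their derivatives.

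Our purpose is to characterize the admissible drivers. We say that $V$ has a \emph{cascade} if there are deterministic times $t_0>t_1>\cdots$, numbers $a_n\ge1$ and a constant $C$ such that, for all $n$,
\[
P(V_{t_n}-V_{t_{n+1}}\ge a_n)\ge e^{-Ca_n},\qquad a_n\le C(1+a_0+\dots+a_{n-1}).
\]
The first inequality says that a small perturbation of the law at time $t_{n+1}$ can be amplified on enough trajectories to give a larger one at time $t_n$. The second says that no scale is skipped. We work with bounded Lipschitz coefficients and, when the law is measured in the $2$-Wasserstein distance, with drivers having a moment of order $q>2$. We prove that \eqref{MV} has a solution, and that it is unique if $V$ has no cascade (Section 3). Conversely, if $A$ is nondecreasing, for instance $A=0$ or $A_t=t$, then any cascade produces two solutions of one explicit smooth equation, in which a single parameter has to be taken large (Section 4). With Lipschitz coefficients this already happens in the plane. The same condition characterizes stability (Section 5). In Section 6 we apply it to particular drivers. A bounded martingale can have a cascade, so that \cite[Theorem 7.1]{BMM} needs a further hypothesis, while a clock with no exponential moment may have none. Moreover, reversing time can remove a cascade. Hence no tail condition on the variation norms of the driver can be both necessary and sufficient.

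\section{Setting and preliminary results}

\subsection{Wasserstein metrics}

We treat two settings at once. Throughout the paper, $\rho$ is one of the two functions
\[
\rho(x)=|x|\qquad\text{or}\qquad\rho(x)=|x|\wedge1 .
\]
Let $\mathcal P_\rho(\R^d)$ be the set of probability measures for which $\rho^2$ is integrable, and let
\[
W_\rho(\mu,\nu)^2=\inf\left\{E[\rho(X-Y)^2]:\ \PP_X=\mu,\ \PP_Y=\nu\right\}.
\]
The first choice gives the usual distance $W_2$. The second gives a distance on all probability measures. In both cases, convergence for $W_\rho$ is equivalent to weak convergence together with uniform integrability of $\rho^2$ \cite[Theorem 6.9]{Vi}. If $\phi$ is bounded and Lipschitz, then $\mu\mapsto\int\phi\,d\mu$ is Lipschitz for both distances, and also for the Kantorovich--Rubinstein distance $W_1$.

\subsection{Assumptions}

We fix $T>0$ and a filtered probability space $(\Omega,\F,(\F_t),P)$ with the usual conditions. A \emph{driver} is a pair $(A,M)$ vanishing at time $0$, where $A$ is a real continuous adapted process of bounded variation and $M=(M^1,\dots,M^m)$ is a continuous local martingale. Its \emph{clock} is
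\[
V_t=|A|_t+\langle M\rangle_t,\qquad \langle M\rangle=\sum_{j=1}^m\langle M^j\rangle,
\]
where $|A|_t$ is the total variation of $A$ on $[0,t]$. We use the following assumptions.

\medskip
\HH1 The functions $b$ and $\sigma$ are Borel and bounded on $[0,T]\times\R^d\times\mathcal P_\rho(\R^d)$, with values in $\R^d$ and $\R^{d\times m}$.

\medskip
\HH2 There is $L>0$ such that, for $F=b$ and $F=\sigma$ and all values of the arguments,
\[
|F(t,x,\mu)-F(t,x',\mu')|\le L\left(|x-x'|+W_\rho(\mu,\mu')\right).
\]

\HH3 For some $q>2$ we have $E\big[\rho\big(|A|_T+\langle M\rangle_T^{1/2}\big)^q\big]<\infty$.

\medskip
For the truncated distance, \HH3 holds for every driver. A solution of \eqref{MV} is a continuous adapted process on $[0,T]$ which satisfies the equation, and uniqueness means that any two solutions are indistinguishable. A solution is \emph{strong} if it is adapted to the augmented filtration of $(A,M)$.

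\begin{definition}\label{def}
The clock $V$ \emph{has a cascade} if there are $C>0$, times $T\ge t_0>t_1>\dots\ge0$ and numbers $a_n\ge1$ such that, for all $n\ge0$,
\begin{equation}\label{casc}
P(V_{t_n}-V_{t_{n+1}}\ge a_n)\ge e^{-Ca_n}
\quad\text{and}\quad a_n\le CS_n,
\qquad\text{where } S_n=1+\sum_{i<n}a_i .
\end{equation}
\end{definition}

Since $V$ is continuous, $V_{t_n}-V_{t_{n+1}}\to0$ almost surely. Therefore $a_n\to\infty$ in any cascade.

\subsection{Basic estimates}

If $dX=\alpha\,dA+\beta\,dM$ with predictable integrands bounded by $K$, then
\begin{equation}\label{mom}
E\Big[\sup_{t\le T}\rho(X_t-X_0)^q\Big]\le K',
\end{equation}
where $K'$ depends only on $K$, $q$, the dimensions and the moment in \HH3. This is the Burkholder--Davis--Gundy inequality in the first setting, and is trivial in the second. In particular $t\mapsto\PP_{X_t}$ is continuous when $X_0=x$.

We shall use two classical facts. First, continuous local martingales starting at $0$ tend to $0$ uniformly in probability if and only if their brackets at time $T$ tend to $0$ in probability. Second, under \HH1 and \HH2, for each continuous flow $(\mu_t)$ the It\^o equation
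\begin{equation}\label{frozen}
dX_t=b(t,X_t,\mu_t)\,dA_t+\sigma(t,X_t,\mu_t)\,dM_t,\qquad X_0=x,
\end{equation}
has a unique solution, and this solution is strong \cite[Theorem IX.2.1]{RY}.

\begin{lemma}\label{ito}
Let $\delta>0$, $p\ge2$ and $c_p=2pL+p^2L^2$. Let $s\le T$ and let $\tau$ be a stopping time with values in $[s,T]$. Suppose that $dD=\alpha\,dA+\beta\,dM$, with $|\alpha|,|\beta|\le L(|D|+\delta)$ between $s$ and $\tau$. Then, for $G\in\F_s$,
\begin{equation}\label{super}
E\Big[1_G\,e^{-c_p(V_\tau-V_s)}(|D_\tau|^2+\delta^2)^{p/2}\Big]\le E\Big[1_G\,(|D_s|^2+\delta^2)^{p/2}\Big].
\end{equation}
If $s=0$ and $D_0=0$, then for all $\eta,N>0$,
\begin{equation}\label{maxi}
P\Big(\sup_{t\le\tau}|D_t|\ge\eta\Big)\le P(V_T>N)+e^{c_2N}\delta^2\eta^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $f(x)=(|x|^2+\delta^2)^{1/2}$. Then $|x|+\delta\le\sqrt2f$, $|\nabla f^p|\le pf^{p-1}$ and $\nabla^2f^p\le p(p-1)f^{p-2}I$. By It\^o's formula, the finite variation part of $df^p(D)$ is at most $c_pf^p(D)\,dV$. Hence $e^{-c_p(V-V_s)}f^p(D)$ is a nonnegative local supermartingale between $s$ and $\tau$, and Fatou's lemma gives \eqref{super}. For \eqref{maxi}, take $p=2$ and stop also when $|D|$ reaches $\eta$.
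\end{proof}

\section{Existence and uniqueness of solutions}

\subsection{Existence}

We begin with a compactness lemma, which will also serve in Sections 4 and 5. It concerns sequences of data satisfying the following assumption.

\medskip
\HH4 The points $x_n$ converge to $x$. The drivers $(A^n,M^n)$ satisfy \HH3 with the same $q$ and a bound independent of $n$, and $|A^n-A|_T+\sup_{t\le T}|M^n_t-M_t|\to0$ in probability.

\begin{lemma}\label{comp}
Assume \HH1--\HH4. Let $\ell_n\ge0$ tend to $0$, and let $X^n$ satisfy
\[
dX^n_t=b(t,X^n_t,\mu^n_t)\,dA^n_t+\sigma(t,X^n_t,\mu^n_t)\,dM^n_t,\qquad X^n_0=x_n,\qquad \mu^n_t=\PP_{X^n_{(t-\ell_n)^+}} .
\]
Then there is a strong solution $X$ of \eqref{MV} such that $E[\sup_{t\le T}\rho(X^n_t-X_t)^2]\to0$ along a subsequence.
\end{lemma}

\begin{proof}
Write $X^n=\widetilde X^n+Q^n$, where
\[
\widetilde X^n_t=x+\int_0^tb(s,X^n_s,\mu^n_s)\,dA_s+\int_0^t\sigma(s,X^n_s,\mu^n_s)\,dM_s .
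\]
The coefficients are bounded and $|A^n-A|_T+\langle M^n-M\rangle_T\to0$ in probability. Thus $Q^n\to0$ uniformly in probability.

If $s_n-s_n'\to0$, then $V_{s_n}-V_{s_n'}\to0$, and so $X^n_{s_n}-X^n_{s_n'}\to0$ in probability. By \eqref{mom}, the $W_\rho$-distance between the two laws tends to $0$. As each flow $t\mapsto\PP_{X^n_t}$ is continuous, these flows are equicontinuous. For fixed $t$, the variables $X^n_t$ are bounded in probability and the $\rho(X^n_t)^2$ are uniformly integrable, so their laws are relatively compact. By Ascoli's theorem, $\PP_{X^n_t}$ converges uniformly to a continuous flow $\mu_t$ along a subsequence. The same then holds for $\mu^n_t$.

Let $X$ solve \eqref{frozen} with this flow, and fix $\delta>0$. For large $n$, Lemma \ref{ito} applies to $D=\widetilde X^n-X$ until $|Q^n|$ reaches $\delta/2$. Therefore
\[
\limsup_nP\Big(\sup_{t\le T}|\widetilde X^n_t-X_t|\ge\eta\Big)\le P(V_T>N)+e^{c_2N}\delta^2\eta^{-2}.
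\]
Letting $\delta\to0$ and then $N\to\infty$, we find that $X^n\to X$ uniformly in probability. Estimate \eqref{mom} gives the stated convergence. In particular $\mu_t=\PP_{X_t}$.
\end{proof}

\begin{theorem}\label{exist}
Under \HH1--\HH3, equation \eqref{MV} has a strong solution.
\end{theorem}

\begin{proof}
We use Tonelli's delay scheme. Take $(x_n,A^n,M^n)=(x,A,M)$ and $\ell_n=1/n$. The equation of Lemma \ref{comp} is of type \eqref{frozen} on successive intervals of length $1/n$, so it has a solution, and the lemma applies.
\end{proof}

\subsection{Uniqueness in the absence of a cascade}

Separating the trajectories on which the Gronwall factor is large is a familiar step for locally Lipschitz equations; see for instance \cite{Er}. We have no a priori bound on the probability of these trajectories. Instead we show that, if two solutions separate, this probability is large enough to form a cascade.

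\begin{theorem}\label{uniq}
Assume \HH1--\HH3. If $V$ has no cascade, then \eqref{MV} has a unique solution.
\end{theorem}

\begin{proof}
Let $X,X'$ be two distinct solutions, and put $D=X-X'$ and $u(t)=E[\rho(D_t)^2]$. The function $u$ is continuous, vanishes at $0$ and is not identically zero. For large integers $k$ define
\[
s_k=\inf\{t:\ u(t)=e^{-2k}\},\qquad Z_k=e^k\rho(D_{s_k}).
\]
The times $s_k$ decrease strictly to a limit $s_\infty$, and $D_{s_\infty}=0$. On $[0,s_k]$ we have $W_\rho(\PP_{X_t},\PP_{X'_t})\le e^{-k}$, so Lemma \ref{ito} applies there with $\delta=e^{-k}$. By \eqref{mom}, there is a constant $K$ such that
\[
E[Z_k^2]=1,\qquad E[Z_k^q]^{2/q}\le Ke^{2k}.
\]
Fix an integer $\kappa\ge3q/(q-2)$, put $p=3\kappa$ and $c=c_p$, and fix an integer $r_*\ge\max(4,c)$.

\smallskip
\emph{Step 1: $Z_k\to0$ in probability.} Inequality \eqref{super} on $[s_\infty,s_k]$, with exponent $2$, gives
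\[
E\big[e^{-c_2(V_{s_k}-V_{s_\infty})}Z_k^2\big]\le1-E\big[e^{-c_2(V_{s_k}-V_{s_\infty})}\big].
\]
The claim follows, because $V_{s_k}-V_{s_\infty}\to0$ almost surely.

\smallskip
\emph{Step 2: for every large $k$ there is an integer $r\in[r_*,k]$ such that}
\begin{equation}\label{level}
P(Z_k>e^r)\ge e^{-\kappa r}.
\end{equation}
Suppose that $k\ge r_*$ and that there is no such $r$. Split $E[Z_k^2]$ over the events $\{Z_k\le e^{r_*}\}$, $\{e^r<Z_k\le e^{r+1}\}$ for $r_*\le r<k$, and $\{Z_k>e^k\}$. Use H\"older's inequality on the last one. Since $\kappa(1-2/q)\ge3$, we obtain
\[
1\le E\big[Z_k^2\wedge e^{2r_*}\big]+\sum_{r\ge4}e^{2r+2}e^{-3r}+Ke^{2k}e^{-3k}.
\]
The series is less than $1/2$, and the other two terms tend to $0$ as $k\to\infty$, by Step 1. So this can happen for only finitely many $k$.

\smallskip
\emph{Step 3: a lower bound for one increment of the clock.} Let $k,r$ be as in Step 2, and set
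\[
t=s_k,\qquad s=s_{k+\kappa r},\qquad a=\kappa r/c\ge1,\qquad G=\{|D_s|\le e^{-k}\}.
\]
Chebyshev's inequality gives $P(G^c)\le e^{2k}u(s)=e^{-2\kappa r}$. From \eqref{super} we get
\[
e^{-\kappa r}e^{p(r-k)}\,P\big(G\cap\{V_t-V_s<a,\ Z_k>e^r\}\big)\le2^{p/2}e^{-pk},
\]
so the probability on the left is at most $2^{p/2}e^{-2\kappa r}$. Since $e^{\kappa r}\ge e^{4\kappa}\ge2+2^{p/2}$, comparison with \eqref{level} yields
\begin{equation}\label{incr}
P(V_t-V_s\ge a)\ge e^{-\kappa r}-(1+2^{p/2})e^{-2\kappa r}\ge e^{-2\kappa r}=e^{-2ca}.
\end{equation}

\emph{Step 4: iteration.} Start from a large $k_0$. Given $k_n$, choose $r_n$ by Step 2, and put
\[
t_n=s_{k_n},\qquad a_n=\kappa r_n/c,\qquad k_{n+1}=k_n+\kappa r_n=k_n+ca_n .
\]
By \eqref{incr}, $P(V_{t_n}-V_{t_{n+1}}\ge a_n)\ge e^{-2ca_n}$. Since $r_n\le k_n$, we also have $a_n\le\kappa(k_0/c+\sum_{i<n}a_i)$. Thus $V$ has a cascade.
\end{proof}

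\section{Non-uniqueness in the presence of a cascade}

\subsection{A smooth test equation}

We need an equation which amplifies errors on every trajectory where the clock advances, whatever the dependence between $M$ and its bracket. The starting point is the classical fact that the solution $e^{iM+\langle M\rangle/2}$ of $dY=iY\,dM$ has a modulus which depends only on $\langle M\rangle$. We add an interaction term which rotates with this solution.

Identify $\R^2$ with $\mathbb C$. Let $\chi:\mathbb C\to[0,1]$ be smooth, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. Let $g$ be a smooth convex nondecreasing function on $[0,\infty)$, with $g=0$ on $[0,1/2]$ and $g(1)=3$. For $(\theta,y)\in\R\times\mathbb C$ put
\[
\varphi(\theta,y)=\chi(y/2)\big(\operatorname{Re}(ye^{-i\theta})+g(|y|)\big),\qquad \gamma=\big(2m\sup|\varphi|\big)^{-1}.
\]
For $\lambda>0$, consider the MVSDE for $X=(\Theta^j,Y^j)_{1\le j\le m}\in\R^{3m}$ given by
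\begin{equation}\label{test}
\left\{
\begin{array}{l}
d\Theta^j_t=\lambda\,dM^j_t\\[3pt]
dY^j_t=\chi(Y^j_t)\big(Y^j_t+h_te^{i\Theta^j_t}\big)\big(\tfrac{\lambda^2}{2}\,dA_t+i\lambda\,dM^j_t\big)\\[3pt]
h_t=\gamma\sum_{l=1}^mE\big[\varphi(\Theta^l_t,Y^l_t)\big].
\end{array}
\right.
\end{equation}
Its coefficients have McKean's form $\int F(x,x')\,\mu(dx')$, where $F$ and all its derivatives are bounded. They therefore satisfy \HH1 and \HH2 for both distances. Note that $|h_t|\le1/2$. From the initial point $0$ there is always the trivial solution $\Theta=\lambda M$, $Y=0$, for which $h=0$.

\begin{theorem}\label{nonuniq}
Assume \HH3, and suppose that $A$ is nondecreasing and that $V$ has a cascade. Then, for all sufficiently large $\lambda$, equation \eqref{test} has two strong solutions starting at $0$ whose laws are different.
\end{theorem}

\begin{proof}
Let $\eta\in(0,1)$. By Theorem \ref{exist}, there is a solution with $\Theta^j_0=0$ and $Y^j_0=\eta$ for all $j$. We shall bound $h_{t_0}$ from below, independently of $\eta$.

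Given $h$ and $\Theta$, the process $Y^j$ solves a Lipschitz It\^o equation whose coefficients vanish for $|y|\ge2$. Hence $|Y^j|\le2$. Define
\[
\tau_j=\inf\{t:|Y^j_t|=1\},\qquad R^j_t=\operatorname{Re}\big(Y^j_te^{-i\Theta^j_t}\big),
\]
with $\inf\emptyset=\infty$, and
\[
\overline R^j_t=R^j_t1_{\{t<\tau_j\}}+1_{\{t\ge\tau_j\}},\qquad w(t)=\gamma\sum_jE\big[\overline R^j_t\big].
\]

\emph{Step 1: $h\ge w$.} The function $y\mapsto g(|y|)$ is smooth and convex. Its gradient is a nonnegative multiple of $y$ and vanishes for $|y|\le1/2$. As $|h|\le1/2$, its scalar product with $y+he^{i\theta}$ is nonnegative. Since $A$ is nondecreasing, It\^o's formula shows that $g(|Y^j|)$ is a bounded submartingale. Consequently
\[
E\big[\varphi(\Theta^j_t,Y^j_t)1_{\{\tau_j\le t\}}\big]\ge E\big[(g(|Y^j_t|)-2)1_{\{\tau_j\le t\}}\big]\ge P(\tau_j\le t).
\]
On $\{t<\tau_j\}$ we have $\varphi(\Theta^j_t,Y^j_t)\ge R^j_t$. Summing over $j$ gives $h_t\ge w(t)$.

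\smallskip
\emph{Step 2: the equation for $R^j$.} Let $U=Y^je^{-i\Theta^j}$. Before $\tau_j$ we have $\chi(Y^j)=1$, and integration by parts gives
\begin{align*}
dU&=(U+h)\Big(\frac{\lambda^2}2\,dA+i\lambda\,dM^j\Big)-U\Big(i\lambda\,dM^j+\frac{\lambda^2}2\,d\langle M^j\rangle\Big)+\lambda^2(U+h)\,d\langle M^j\rangle\\
&=i\lambda h\,dM^j+\frac{\lambda^2}2(U+h)\,dA+\frac{\lambda^2}2(U+2h)\,d\langle M^j\rangle .
\end{align*}
The martingale term is purely imaginary. With $V^j=A+\langle M^j\rangle$, we obtain
\begin{equation}\label{R}
dR^j=\frac{\lambda^2}2(R^j+h)\,dV^j+\frac{\lambda^2}2h\,d\langle M^j\rangle\quad\text{before }\tau_j,\qquad R^j_0=\eta .
\end{equation}
The function $h$ is continuous and $h_0>0$. If $h\ge0$ on $[0,t]$, the linear equation \eqref{R} shows that each $\overline R^j$ is nondecreasing on $[0,t]$, because $R^j<1$ before $\tau_j$. Step 1 then gives $h_t\ge\gamma\eta$. So $h$ has no first zero. It follows that, on all of $[0,T]$, the processes $\overline R^j$ are positive and nondecreasing, $w$ is nondecreasing, and $w\ge\gamma\eta$.

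\smallskip
\emph{Step 3: amplification.} Let $s<t$. We have $h\ge w(s)$ on $[s,t]$, so \eqref{R} implies
\[
\overline R^j_t\ge\min\Big\{1,\ w(s)\big(e^{\lambda^2(V^j_t-V^j_s)/2}-1\big)\Big\}.
\]
If $V_t-V_s\ge a$, then $V^j_t-V^j_s\ge a/m$ for some $j$. Therefore
\begin{equation}\label{ampl}
w(t)\ge\gamma\,P(V_t-V_s\ge a)\min\Big\{1,\ w(s)\big(e^{\lambda^2a/(2m)}-1\big)\Big\}.
\end{equation}
Let $(t_n,a_n)$ be a cascade with constant $C$. Take $\lambda$ so large that $\gamma(e^{\lambda^2a/(2m)}-1)\ge e^{(C+C^2)a}$ for all $a\ge1$, and put $\varepsilon_n=\gamma e^{-C^2S_n}$. By \eqref{casc} and \eqref{ampl},
\[
w(t_n)\ge\min\big\{\gamma e^{-Ca_n},\ e^{C^2a_n}w(t_{n+1})\big\}\ge\varepsilon_n\min\Big\{1,\ \frac{w(t_{n+1})}{\varepsilon_{n+1}}\Big\}.
\]
For large $n$ we have $w(t_n)\ge\gamma\eta\ge\varepsilon_n$. Downward induction gives $h_{t_0}\ge w(t_0)\ge\varepsilon_0$.

\smallskip
\emph{Step 4: conclusion.} Let $\eta\to0$. Lemma \ref{comp} provides a strong solution starting at $0$ for which $h_{t_0}\ge\varepsilon_0$. Its law at time $t_0$ differs from that of the trivial solution.
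\end{proof}

\begin{remark}
For a non-monotone $A$ and deterministic coefficients, we prove only that the absence of a cascade is sufficient. It is also necessary if predictable random coefficients are allowed, with deterministic bounds in \HH1 and \HH2. Indeed, the comparison of two solutions in Theorem \ref{uniq} is unchanged for such coefficients. Moreover $d|A|=\varsigma\,dA$ for a predictable sign $\varsigma$, so \eqref{test} driven by $(|A|,M)$ is an equation of this kind driven by $(A,M)$.
\end{remark}

\subsection{The role of the dimension}

For a real martingale, equation \eqref{test} lives in $\R^3$. If we give up smoothness and allow dependence on time, the plane is enough, for any $m$.

\begin{theorem}\label{plane}
Under the assumptions of Theorem \ref{nonuniq}, there are coefficients with $d=2$, satisfying \HH1 and \HH2 and Lipschitz for $W_1$, for which \eqref{MV} has two strong solutions starting at $0$.
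\end{theorem}

\begin{proof}
Keep the notation $\chi$ and $V^j$, and take a cascade with constant $C$. For each $n$ there is an index $j_n$ such that the event
\[
E_n=\{V^{j_n}_{t_n}-V^{j_n}_{t_{n+1}}\ge a_n/m\}
\]
has probability at least $e^{-Ca_n}/m$. Put $\delta_n=e^{-C^2S_n}/(8m)$, and define $\lambda>0$ by $\lambda^2/(2m)=C+C^2+\log(8m)$. Given real numbers $z=(z_n)$, let $Y^z$ be the solution starting at $0$ of the It\^o equation
\begin{equation}\label{pl}
dY_t=\chi(Y_t-z_n)(Y_t-z_n)\Big(\frac{\lambda^2}2\,dA_t+i\lambda\,dM^{j_n}_t\Big),\qquad t\in(t_{n+1},t_n],
\end{equation}
with zero coefficients outside these intervals. On $[t_{n+1},t_n]$, the process $U=Y^z-z_n$ satisfies
\begin{equation}\label{mod}
d|U|^2=\lambda^2|U|^2\big(\chi(U)\,dA+\chi(U)^2\,d\langle M^{j_n}\rangle\big).
\end{equation}
In particular $|U|$ is nondecreasing there.

The variable $Y^z_{t_{n+1}}$ depends only on the $z_l$ with $l>n$. Once these are fixed, one of the two choices $z_n=\pm\delta_{n+1}$ gives
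\[
P\big(E_n\cap\{|Y^z_{t_{n+1}}-z_n|\ge\delta_{n+1}\}\big)\ge P(E_n)/2 .
\]
For this choice, \eqref{mod} and \eqref{casc} yield
\[
E[|U_{t_n}|\wedge1]\ge\frac{e^{-Ca_n}}{2m}\min\big\{1,\ \delta_{n+1}e^{\lambda^2a_n/(2m)}\big\}\ge4\delta_n ,
\]
and hence
\begin{equation}\label{three}
E[|Y^z_{t_n}|\wedge1]\ge3\delta_n .
\end{equation}
For each $N$, put $z^N_n=0$ for $n>N$, and choose $z^N_N,\dots,z^N_0$ successively in this way. Along a diagonal subsequence, $z^N$ converges to a sequence $z$ with $|z_n|=\delta_{n+1}$. The convergence is uniform because $\delta_n\to0$. By \eqref{maxi}, $Y^{z^N}\to Y^z$ uniformly in probability, so $Y^z$ satisfies \eqref{three} for all $n$. Using the monotonicity of $|U|$ once more, we get
\[
E[|Y^z_t|\wedge1]\ge E[|Y^z_{t_{n+1}}|\wedge1]-2\delta_{n+1}\ge\delta_{n+1},\qquad t\in[t_{n+1},t_n].
\]
Now replace $z_n$ in \eqref{pl} by $\operatorname{sign}(z_n)\min\{\delta_{n+1},E[|Y_t|\wedge1]\}$. The resulting MVSDE has the required regularity, and both $0$ and $Y^z$ solve it.
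\end{proof}

On the line, for coefficients which are Lipschitz for $W_1$, a square integrable martingale cannot by itself destroy uniqueness. The proof is a variant of the argument of Yamada and Watanabe \cite{YW}.

\begin{proposition}
Let $d=1$, and assume \HH1, and \HH2 with $W_1$ in place of $W_\rho$. If $A$ is deterministic and $E\langle M\rangle_T<\infty$, then \eqref{MV} has at most one solution.
\end{proposition}

\begin{proof}
Let $D$ be the difference of two solutions. The function $u(t)=\sup_{s\le t}E|D_s|$ is finite and continuous. Let $t_*$ be its last zero, and suppose that $t_*<T$. For $t>t_*$ put $\delta=u(t)/2$ and $f(x)=(x^2+\delta^2)^{1/2}$. On $[t_*,t]$ the coefficients of $D$ are bounded by $L(|D|+2\delta)\le3Lf(D)$. Also $|f'|\le1$ and $f^2f''\le\delta$. It\^o's formula gives
\[
2\delta\le\sup_{t_*\le s\le t}Ef(D_s)\le\delta+4L\delta\,(|A|_t-|A|_{t_*})+\tfrac92L^2\delta\,E\big[\langle M\rangle_t-\langle M\rangle_{t_*}\big].
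\]
Dividing by $\delta$ and letting $t\downarrow t_*$, we reach a contradiction.
\end{proof}

\section{Stability with respect to the initial condition and the driver}

In the next theorem, the cascade condition is imposed only on the limiting driver. The approximating equations may have several solutions.

\begin{theorem}\label{stab}
Assume \HH1--\HH4, and suppose that $V$ has no cascade. Let $X$ be the solution of \eqref{MV}, and let $X^n$ be any solution of \eqref{MV} with data $(x_n,A^n,M^n)$. Then
\[
\lim_{n\to\infty}E\Big[\sup_{t\le T}\rho(X^n_t-X_t)^2\Big]=0 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{comp} with $\ell_n=0$, every subsequence of $(X^n)$ has a further subsequence converging to a solution of \eqref{MV}. By Theorem \ref{uniq}, this solution is $X$.
\end{proof}

Deducing stability from compactness and uniqueness is also the approach of \cite{MBKM}. We can now answer the question in the title.

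\begin{theorem}\label{main}
Let $(A,M)$ be a driver satisfying \HH3, with $A$ nondecreasing. The following are equivalent.
\begin{enumerate}
\item[i)] The clock $A+\langle M\rangle$ has no cascade.
\item[ii)] For every $d$, every $x$ and all coefficients satisfying \HH1 and \HH2, equation \eqref{MV} has a unique solution.
\item[iii)] For every such equation and all data $(x_n,A^n,M^n)$ satisfying \HH4, every sequence of corresponding solutions converges uniformly in probability.
\item[iv)] For every $\lambda>0$, all strong solutions of \eqref{test} starting at $0$ have the same law.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{stab} shows that i) implies iii). If iii) holds, take constant data and a sequence alternating between two solutions; together with Theorem \ref{exist}, this gives ii). Clearly ii) implies iv). Finally iv) implies i), by Theorem \ref{nonuniq}.
\end{proof}

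\section{Applications}

\subsection{Conditions for the absence or presence of a cascade}

\begin{proposition}\label{crit}
\begin{enumerate}
\item[i)] Suppose that for every $s<T$ and $\theta>0$ there is $t>s$ with $E[e^{\theta(V_t-V_s)}]<\infty$. Then $V$ has no cascade.
\item[ii)] Suppose that $V_t-V_s\le\xi\,(t-s)$ for all $s<t$, where $\xi$ is a random variable with $\int_1^\infty r^{-2}\log P(\xi\ge r)\,dr=-\infty$. Then $V$ has no cascade.
\item[iii)] Suppose that for some $\alpha\in(0,1)$ and $K>0$ we have $P(V_t-V_s\ge r(t-s))\ge e^{-Kr^\alpha}$ for all $r\ge1$ and all $s<t$ in an interval $I$ of positive length. Then $V$ has a cascade.
\end{enumerate}
\end{proposition}

\begin{proof}
i) Given a cascade, apply the assumption with $s=\lim t_n$ and $\theta=2C$. For large $n$ we get $e^{-Ca_n}\le e^{-2Ca_n}E[e^{2C(V_t-V_s)}]$. This contradicts $a_n\to\infty$.

ii) Put $H(r)=-\log P(\xi\ge r)$. Given a cascade, let $r_n=a_n/(t_n-t_{n+1})$. Then $r_n\to\infty$ and $H(r_n)\le Ca_n\le C^2S_n$. Using the first $n$ with $r_n\ge r$, we find that $H(r)\le C^2(1+\sum_ia_i1_{\{r_i<r\}})$. Therefore
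\[
\int_1^\infty\frac{H(r)}{r^2}\,dr\le C^2\Big(1+\sum_i\frac{a_i}{r_i}\Big)\le C^2(1+T),
\]
contrary to the assumption.

iii) Take $r_n=2^{n+N}$, $a_n=r_n^\alpha$ and $t_n=\inf I+\sum_{i\ge n}r_i^{\alpha-1}$, with $N$ so large that $t_0\in I$. Then $a_n=r_n(t_n-t_{n+1})$ and $a_{n+1}\le2a_n$. So \eqref{casc} holds with $C=\max(K,2,a_0)$.
\end{proof}

For example, let $B$ be a real $(\F_t)$-Brownian motion, and let $\xi\ge0$ be $\F_0$-measurable with $P(\xi\ge r)=e^{-r/\log r}$ for $r\ge e$. By ii), the driver $(\xi t,\sqrt\xi B_t)$ has all the properties of Theorem \ref{main}, although $V_t$ has no exponential moment for any $t>0$.

\subsection{Brownian martingales}

\begin{proposition}
Let $A=0$ or $A_t=t$. The properties of Theorem \ref{main} hold for $M_t=B_t^2-t$. They fail for $M_t=B_t^3-3tB_t$ and for $M_t=e^{B_t-t/2}-1$, however small $T$ is.
\end{proposition}

\begin{proof}
All three drivers satisfy \HH3. In the first case, Proposition \ref{crit} ii) applies with $\xi=1+4\sup_{t\le T}B_t^2$, which has an exponential tail. In the other two cases $dM=f(t,B_t)\,dB_t$, where $f(t,x)\ge x^2$ for large positive $x$, uniformly in $t\le T$. For some $K$ and all $x\ge1$,
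\[
P\Big(\min_{T/2\le t\le T}B_t\ge x\Big)\ge P(B_{T/2}\ge x+1)\,P\Big(\min_{t\le T/2}B_t\ge-1\Big)\ge e^{-Kx^2}.
\]
Hence Proposition \ref{crit} iii) applies on $[T/2,T]$ with $\alpha=1/4$.
\end{proof}

\subsection{A bounded martingale}

Let $T=1$ and $A=0$. Let $\xi$ be $\F_0$-measurable with $P(\xi=2^n)=2^{-n}$ for $n\ge1$. Let $M$ be the process $\xi B$ stopped when it leaves $(-1,1)$.

\begin{proposition}
We have $|M|\le1$ and $E[e^{\langle M\rangle_1}]<\infty$, and $\langle M\rangle$ has a cascade.
\end{proposition}

\begin{proof}
By scaling, $\langle M\rangle_1$ is bounded by the exit time $\zeta$ of a standard Brownian motion from $(-1,1)$. It is classical that $E[e^{\theta\zeta}]<\infty$ for $\theta<\pi^2/8$, in particular for $\theta=1$. Optional stopping for $e^{\pi^2t/8}\cos(\pi B_t/2)$ gives $P(\zeta>v)\ge e^{-\pi^2v/8}$.

Take $t_n=2^{-n}$ and $a_n=2^{n+1}$, so that $a_n\le2S_n$. On $\{\xi=a_n\}$ we have $\xi^2(t_n-t_{n+1})=a_n$ and $\xi^2t_n=2a_n$. Therefore
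\[
P\big(\langle M\rangle_{t_n}-\langle M\rangle_{t_{n+1}}\ge a_n\big)\ge a_n^{-1}P(\zeta>2a_n)\ge e^{-4a_n}.\qedhere
\]
\end{proof}

\begin{remark}
Let $M^n$ be $M$ stopped when its bracket reaches $n$. These martingales are bounded by $1$ and converge uniformly to $M$, almost surely. By Theorem \ref{uniq}, the only solution of \eqref{test} driven by $M^n$ and starting at $0$ is $(\lambda M^n,0)$. These solutions do not converge to the nontrivial solution of Theorem \ref{nonuniq}. Thus \cite[Theorem 7.1]{BMM} does not hold as stated. The Gronwall argument given there takes an expectation inside an integral against the random clock. Theorem \ref{stab} is a corrected statement.
\end{remark}

\begin{remark}
For this martingale, uniqueness depends on the size of the Lipschitz constant. It fails for \eqref{test} with large $\lambda$. On the other hand, if $L$ is so small that $2c<1$ in the proof of Theorem \ref{uniq}, the bounds \eqref{incr} with $a_n\to\infty$ contradict $E[e^{V_1}]<\infty$. Uniqueness then holds.
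\end{remark}

\subsection{Time reversal}

Let $T=1$ and $M=0$. Let $N$ be $\F_0$-measurable with $P(N=n)=2^{-n-1}$ for $n\ge0$. Let $A$ increase linearly from $0$ to $N+1$ on $[2^{-N-1},2^{-N}]$, and be constant before and after. Put $\widehat A_t=A_1-A_{1-t}$.

\begin{proposition}
The properties of Theorem \ref{main} fail for $A$ and hold for $\widehat A$.
\end{proposition}

\begin{proof}
Both processes are adapted and nondecreasing, and satisfy \HH3. The choice $t_n=2^{-n}$, $a_n=n+1$, $C=1$ is a cascade for $A$. The process $\widehat A$ does not move before time $1-2^{-N}$, so $\widehat A_t$ is a bounded random variable for every $t<1$. Proposition \ref{crit} i) applies.
\end{proof}

\begin{remark}
The processes $A$ and $\widehat A$ have, path by path, the same supremum, the same $p$-variations and the same H\"older norms on $[0,1]$. Well-posedness is therefore not determined by the laws of these quantities. By Theorem \ref{main}, it is determined by the laws of the increments $V_t-V_s$, as a function of $(s,t)$.
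\end{remark}

\end{document}
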